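# On the Complexity of Approximating a Diverse and Representative Committee That Is Guaranteed to Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

A diverse and representative (DiRe) committee meets quotas for groups of candidates and contains a nominee of every voter population. Relia asked whether finding one is PPAD-complete under realistic assumptions. We study elections with two candidate groups, each ordered along an axis, in which every population nominates an interval of each axis and no $\kappa+1$ populations have pairwise disjoint nominations. By a topological theorem of Tardos, $\kappa$ members from each group then suffice to represent everyone.

We show that this guarantee is hard to attain even approximately. Assume the PCP-for-PPAD conjecture, a proof of which was recently announced. Then for some constant $\varepsilon>0$ it is PPAD-complete to find at most $(2+\varepsilon)\kappa$ candidates, split between the groups in any way, who represent a $1-\varepsilon$ fraction of the populations. This holds even when nominations have bounded size and each candidate is nominated a bounded number of times. Without the conjecture, representing everyone with at most $2\kappa+\kappa^{1-\gamma}$ candidates is PPAD-complete for every fixed $\gamma>0$.

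## 1 Introduction

Two kinds of constraints are used to make multiwinner elections fair. Diversity constraints reserve seats for groups of candidates (Bredereck et al. 2018; Celis et al. 2018). Representation constraints protect groups of voters (Cheng et al. 2019). The DiRe model imposes both, and it is NP-hard as soon as the voters are divided into populations (Relia 2021, 2022).

NP-hardness says little about the case that an election designer would aim for, in which a valid committee is sure to exist. Relia (2022) closes with this case. Pointing to the connection with vertex cover, he asks whether realistic assumptions make the problem PPAD-complete.

The theory of agreeable societies supplies such an assumption. Suppose the seats are split equally between two groups, and each population nominates a contiguous range of candidates in each group. Suppose also that among any $\kappa+1$ populations, two share a nominee. Then a DiRe committee with $2\kappa$ seats exists (Tardos 1995).

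Hardness of finding exactly this committee would leave three ways out: add a few seats, relax the quotas, or overlook a few populations. Our main result rules out all three at once. For these elections we obtain the following classification.

| Goal | Complexity |
|---|---|
| Highest-scoring DiRe committee, for any non-constant positional rule | NP-hard (Theorem 2) |
| $2\kappa+\kappa^{1-\gamma}$ seats, no quotas, everyone represented | PPAD-complete (Theorem 4) |
| $(2+\varepsilon)\kappa$ seats, no quotas, a $1-\varepsilon$ fraction represented | PPAD-complete for some $\varepsilon>0$, assuming PCP-for-PPAD (**Theorem 5**) |
| $4\kappa$ seats and everyone represented, or exact quotas and a $3/4$ fraction represented | Polynomial time, by known methods (Theorem 1) |

The main obstacle is that one spare seat lets a committee shift all later members along an axis, away from any gadgets at prescribed positions. We build gadgets that work at almost every shift and recover their own frame of reference locally.

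## 2 Related Work

### Agreeable Societies and Piercing

Berg et al. (2010) introduced agreeable societies, and Su and Zerbib (2019) interpreted piercing theorems as statements about representative sets. Our nominations are *separated 2-intervals*. For these, Tardos (1995) proved $\tau\le2\nu$, where $\tau$ is the vertex cover number and $\nu$ is the matching number. Kaiser (1997) simplified and extended the topological proof. The elementary argument of Alon (1998) gives $\tau\le8\nu$. Ben-David et al. (2012) showed that the topological argument can be carried out with a PPAD oracle.

### Total Search Problems and Approximation

Polyhedral versions of Sperner's lemma are PPAD-complete (Király and Pap 2013). So is contiguous envy-free cake cutting with additive valuations, another problem about cutting a line (Kawase et al. 2026). Babichenko et al. (2016) conjectured that generalized circuits remain PPAD-hard when a constant fraction of the gates may fail. A proof is announced in a preprint (OpenAI 2026). We keep this statement as an explicit hypothesis.

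The closest works are Relia (2022) and Ben-David et al. (2012). Compared with them, (i) our hard elections satisfy a general condition that guarantees existence, (ii) we give a lower bound matching the PPAD upper bound, and (iii) under the conjecture, that lower bound survives a constant-factor relaxation. Our construction perturbs the family of all 2-intervals whose total length exceeds a threshold, which Aharoni et al. (2017) use as an extremal example.

## 3 Preliminaries and Notation

**Candidate Groups.** In a *two-axis election*, the candidates form two linearly ordered groups, called axes, each with at least $\kappa$ members. The committee size is $k=2\kappa$, and each group has lower bound $\kappa$. We number each axis $1,2,\dots$ and write $(l,r]=\{l+1,\dots,r\}$.

**Voter Populations.** Each population $P$ has a *nomination* $W_P=I\cup J$, where $I$ and $J$ are nonempty intervals of axes 1 and 2. A set $W$ *represents* $P$ if it meets $W_P$, and is *representative* if it represents every population. A *DiRe committee* is a representative set with exactly $\kappa$ members on each axis.

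**Definition 1.** The election is *$\kappa$-agreeable* if no $\kappa+1$ populations have pairwise disjoint nominations.

To make our search problems total, we always accept $\kappa+1$ such populations as an answer. Our hard instances are $\kappa$-agreeable, so they have no answer of this kind.

**Multiwinner Voting Rules.** Any positional rule $s_1\ge\dots\ge s_m$ with some $s_j>s_{j+1}$ can produce any nominations. For candidates $c'\ne c$, take the $m$ cyclic shifts of a ranking in which $c$ directly follows $c'$. Swap the two in the shift that puts $c'$ in position $j$. The union over all $c'\ne c$ is a *$c$-bloc*, in which $c$ leads and all other candidates tie. A population with one $c$-bloc for each $c\in W_P$ has exactly $W_P$ as its top scorers. Under Borda, one voter who is single-peaked on each axis is enough to rank $W_P$ first.

We let $|W_P|$ vary. Relia's format, in which $|W_P|=k$, is obtained by padding smaller nominations with a third group whose lower bound is 0. This does not change the DiRe committees.

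**Circuits.** A Pure-Circuit instance has nodes with values in $\{0,1,\bot\}$. Each node is the output of exactly one gate and an input of at most one. There are three kinds of gates.

- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- NOT is NOR with its input repeated.
- PURIFY has two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Satisfying all gates is PPAD-complete (Deligkas et al. 2022, Corollary 2.3). We use the following form of the conjecture, which is equivalent to the original (Deligkas et al. 2026, Theorem 2.2).

**Conjecture (PCP-for-PPAD).** For some $\delta>0$, satisfying a $1-\delta$ fraction of the gates is PPAD-hard.

Finally, $\mathbb T=\mathbb R/\mathbb Z$, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer.

## 4 Classification of Complexity

We begin with upper bounds, which use known methods. Part (a) follows Kaiser (1997), Björner et al. (2014) and Ben-David et al. (2012). Part (b) uses threshold rounding as in Gaur et al. (2002).

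**Theorem 1.** *Consider two-axis elections.*

*(a) Finding a DiRe committee or $\kappa+1$ populations with pairwise disjoint nominations is in PPAD.*

*(b) If the election is $\kappa$-agreeable, one can find in polynomial time a representative set with at most $2\kappa$ members per axis. One can also find a set with $\kappa$ members per axis that represents at least $3/4$ of the populations.*

*Proof.* (a) Let there be $m$ candidates, and put $n=\kappa+1$. Let $\xi,\zeta\in\mathbb R_{\ge0}^n$ each sum to $m+1$, with partial sums $x_0,\dots,x_n$ and $y_0,\dots,y_n$. Put
$$\beta_{ij}=\tfrac1n\max_{W_P=I\cup J}\big(\min\{\min I-x_{i-1},\ x_i-\max I,\ \min J-y_{j-1},\ y_j-\max J\}\big)^+.$$
Row $i$ sums to at most $\xi_i$, and column $j$ sums to at most $\zeta_j$. Subtract these sums from $\xi_i$ and $\zeta_j$, and add $\frac1n\sum_{i,j}\beta_{ij}$ to every coordinate. This is a self-map of a product of simplices, built from linear functions, max and min. Finding an exact fixed point is therefore in PPAD (Etessami and Yannakakis 2010).

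At a fixed point, all row and column sums agree. If they are positive, the support of $\beta$ contains a permutation, which gives $n$ disjoint nominations. If they vanish, every nomination contains some $\lfloor x_i\rfloor$ on axis 1 or some $\lfloor y_j\rfloor$ on axis 2, with $1\le i,j\le\kappa$. Elect these candidates and fill any remaining seats.

(b) By (a), there are nonnegative candidate weights with total $\kappa$ on each axis and at least 1 on each nomination. Find such weights by linear programming. Lay out each axis as consecutive half-open segments of these lengths.

Electing the candidates whose segments contain a multiple of $1/2$ gives the first set. For the second, use a uniformly random shift of $\mathbb Z$ on each axis independently. A nomination with weights $u$ and $v$ on the two axes is missed with probability $(1-u)^+(1-v)^+\le1/4$. There are polynomially many outcomes, so we take the best and fill any remaining seats. ∎

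The next theorem explains why we ask for any DiRe committee rather than the best one.

**Theorem 2.** *For every non-constant positional rule, finding a DiRe committee of maximum total score in a $\kappa$-agreeable two-axis election is NP-hard.*

*Proof.* Finding a smallest representative set for $r$ given nominations is the NP-hard rectangle stabbing problem (Hassin and Megiddo 1991). Realize the nominations by blocs and put $\kappa=r+1$. Append $\kappa$ new candidates to each axis.

Add one more population. It has $r+1$ blocs for each new candidate, and enough blocs to bring each old candidate to $r$ blocs overall. It nominates exactly the new candidates. The election has only $\kappa$ populations, so it is $\kappa$-agreeable. A best DiRe committee uses as few old candidates as possible, so it solves the stabbing instance. ∎

Both PPAD-hardness results come from the following reduction.

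**Theorem 3.** *There is an integer $C_0$ with the following property. Let $T\ge C_0$ be an integer and let $L=T^{84}$. From a circuit with $G\ge L^3$ nodes one can build, in time polynomial in $G$, a $\kappa$-agreeable two-axis election with $\kappa\ge G$ and nominations of size at most $4L$. Every representative set of size at most $2\kappa+(\kappa+1)/L$ yields, in polynomial time, an assignment that violates at most $C_0G/T$ gates.*

*Proof.* All constants in $O(\cdot)$ are absolute, and $T$ is sufficiently large. Put
$$N=T^3,\quad Q=N^2,\quad M=N^4,\quad a=M,\quad \rho=Na,\quad b=M^5,\quad B=M^6.$$
Then $L=M^7$, $B=L/M$, and $\rho$ divides $L$.

The idea is as follows. A small representative set cuts both axes into cells of length about $L$. A gadget called a *wire* offers a trade: shorten $N+1$ cells on axis 2 by $p$, and lengthen $N$ cells on axis 1 by $p$. Two more cells on axis 1 make the trade break even only when $p$ is a prescribed function of the cut between them. There is almost no length to waste, so almost every wire computes its function. Values are stored in the positions of cuts modulo $\rho$.

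### PART I: Construction

**Gates:** For $\varphi\in\mathbb T$, let
$$\sigma(\varphi)=\min\Big\{1,\ \tfrac{20}{3}\operatorname{dist}\big(\varphi,[-\tfrac1{20},\tfrac6{20}]\big)\Big\}.$$
Decode $\varphi$ as $\sigma(\varphi)$ if this is 0 or 1, and as $\bot$ otherwise.

Give each node two incoming *arcs* from the inputs of its gate. The arcs are parallel if there is only one input. Each arc $e$ has a 4-Lipschitz function $g_e$, equal to

- $(1-\sigma)/4$ for NOR and NOT;
- $\min\{1,2\sigma\}/4$ for the first output of PURIFY;
- $\max\{0,2\sigma-1\}/4$ for the second output of PURIFY.

At most four arcs leave any node. Given values $\varphi_v\in\mathbb T$, call a node $v$ with arcs $e,e'$ from $u,u'$ *correct* if
$$\|\varphi_v-g_e(\varphi_u)-g_{e'}(\varphi_{u'})\|\le1/20.$$
A correct node decodes to 0 when the two terms sum to at most $1/4$, and to 1 when they sum to $1/2$. It follows that every gate with correct outputs is satisfied.

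**Wires:** Each node has three *channels*: its two incoming arcs and a *reset*. The reset has the function $g_0:\mathbb T\to[0,1]$ that equals $1-\theta$ on $[1/T,1-1/T]$ and is interpolated linearly on $[-1/T,1/T]$. This function is $T$-Lipschitz, and
$$\theta+g_0(\theta)=0\ \text{ in }\mathbb T\qquad\text{whenever }\|\theta\|\ge1/T.\tag{1}$$
A channel with function $g$ has a *plus wire* with function $g$ and a *minus wire* with function $1-g$. Write $g_w$ for the function of wire $w$.

**Stations:** Each wire has $N+1$ *stations*: one *reader* and $N$ *sites*. The *block* of node $v$ lists, in order:

1. the readers of the two reset wires of $v$;
2. the $3N$ sites of the plus wires of $v$'s channels;
3. the readers of the wires of all arcs leaving $v$;
4. the $3N$ sites of the minus wires of $v$'s channels.

The blocks of $v=1,\dots,G$ form a *track*. Concatenate $Q$ tracks, numbered $0,\dots,Q-1$, each with its own wires. In total there are $\omega=6QG$ wires and $S=\omega(N+1)$ stations, both numbered from 1.

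If station $i$ lies in block $v$ of track $j$, define its *phase* at position $x$ by
$$\psi_i(x)=x/\rho-ij/Q+v/T\ \in\mathbb T.$$

**Candidates and Diversity Constraints:** Put $n=5S$ and $\kappa=n-1$. Each axis has $nL$ candidates and lower bound $\kappa$.

On axis 1, station $i$ occupies the *segment* $[z_i,z_i+L]$, where $z_i=i(4L+B)$.

- If $i$ is a site of $w$, it marks the candidates $(z_i,z_i+a]$. Let $K_w$ be the set marked by all sites of $w$.
- If $i$ is the reader of $w$, put $D_w=[z_i,z_i+L-b]$ and
$$h_w(x)=\min\big\{a\,g_w(\psi_i(x)),\ \operatorname{dist}(x,\mathbb R\setminus D_w)\big\}.$$

The function $h_w$ takes values in $[0,a]$ and vanishes outside the interior of $D_w$. It is 1-Lipschitz, since $aT/\rho\le1$.

On axis 2, wire $w$ has the *window*
$$Y_w=\big(y_w,\ y_w+(N+2)(L-b)-1\big],\qquad y_w=w\big((N+2)L+B\big).$$
The windows are disjoint, and all segments and windows fit on their axes.

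**Voter Populations:** For $I=(l,r]$ on axis 1, put
$$c_w(I)=|I\cap K_w|+h_w(l),\qquad c(I)=\sum_w c_w(I).$$
If $|I|\le2L$, then $[l,r]$ meets at most one segment, so $0\le c(I)\le a$.

Create one population for each nomination $I\cup J$ with $1\le|I|,|J|\le2L$ that has at least one of the following types.

- **Type 0:** $\ |I|+|J|>2L+c(I)$.
- **Type $w$:** $\ J\subseteq Y_w$, both lengths are at least $L-b$, and $|I|+|J|>2L+c(I)-c_w(I)-h_w(r)$.

The construction takes polynomial time.

### PART II: Proof of Correctness

**Claim 1.** *The election is $\kappa$-agreeable.*

*Proof.* Suppose $n$ populations have pairwise disjoint nominations, and fix a type for each. Let $U$ be the set of candidates on axis 1 that none of them nominates. Summing over these populations, put
$$\Phi_w=\sum_{\text{type}\ne w}c_w(I)-\sum_{\text{type}=w}h_w(r).$$
Adding the $n$ defining inequalities gives $2nL-|U|>2nL+\sum_w\Phi_w$. The sets $K_w\cup D_w$ are disjoint. For a contradiction, it therefore suffices to show that every wire satisfies
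$$\Phi_w+|U\cap(K_w\cup D_w)|\ge0.\tag{2}$$

Right endpoints of type-$w$ intervals are at least $L-b$ apart, so at most one has $h_w(r)>0$. If none does, (2) holds. Otherwise, this $r$ gives the only negative term, which has size at most $a$.

Suppose the marked candidates of some site of $w$ avoid all type-$w$ intervals. Each of these $a$ candidates lies in $U$ or is counted in the first sum, so (2) holds.

Otherwise, the $N$ sites and the endpoint $r$ account for $N+1$ distinct populations of type $w$. The window has no room for another. Let $l$ be the first left endpoint that is at least $r$, or the right end of $D_w$ if that comes first. Then $(r,l]\subseteq U\cap D_w$ and
$$h_w(r)\le(l-r)+h_w(l).$$
If $h_w(l)>0$, then $l$ starts a further interval. That interval cannot have type $w$, so it contributes $h_w(l)$ to the first sum. This proves (2). ∎

Now fix a representative set $W$ with $|W|\le2\kappa+n/L$. On each axis, the *cuts* are $0$, the members of $W$, and $nL$. Consecutive cuts $l,r$ bound a *cell* $(l,r]$; the last cell may be empty. The *trimmed* cell $(l,r-1]$ avoids $W$.

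Let axis $i$ have $n_i$ cells, the longest of length $\lambda_i$. Then $n_1+n_2\le2n+n/L$. Put $t=L-\lambda_2$.

**Claim 2.** *We have $\lambda_1,\lambda_2=L+O(M^4)$. The sum of $\big||I|-L\big|$ over all cells $I$ of both axes is $O(nM^4)$. Moreover,*
$$n_1(L+t)+n_2(L-t)\le2nL+O(n).\tag{3}$$

*Proof.* Since $n_i\lambda_i\ge nL$, we have $1/\lambda_1+1/\lambda_2\le(2+1/L)/L$. So both lengths are at least $L/3$, and their harmonic mean is at least $L-1/2$.

Axis $i$ has an interval of length $\min\{\lambda_i-1,2L\}$ that avoids $W$. These two intervals do not form a nomination, so their lengths sum to at most $2L+a$. Neither length can then be $2L$, and hence $\lambda_1+\lambda_2\le2L+a+2$.

The arithmetic mean exceeds the harmonic mean by $(\lambda_1-\lambda_2)^2/(2\lambda_1+2\lambda_2)$. Thus $|\lambda_1-\lambda_2|=O(\sqrt{aL})=O(M^4)$, which proves the first statement. The numbers $L-|I|$ sum to at most $n$, and each is at least $-O(M^4)$. This proves the second.

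For (3), we must bound $(n_1-n_2)t$ above by $O(n)$.

- If $t\ge0$, then $n_2\ge n$, so $n_1-n_2\le n/L$.
- If $t\le-a-2$, then $\lambda_1\le L$, so $n_2-n_1\le n/L$.
- Otherwise $\lambda_1\le L+a+2$, so $n_2-n_1\le O(na/L)$, while $|t|\le a+2$.

Since $|t|\le L$ and $a^2\le L$, each case gives the bound. ∎

We use the next fact three times, to show that $W$ cannot stay aligned with the positions at which gadgets fail.

**Claim 3.** *Let $R$ be a positive integer, let $\theta_1,\dots,\theta_s\in\mathbb T$, and put $V=\sum_{i\ge2}\|\theta_i-\theta_{i-1}-1/R\|$. At most $7(s/R+RV+1)$ indices satisfy $\|\theta_i\|\le2/R$.*

*Proof.* Greedily split the sequence into maximal runs with at most $R$ indices and total internal error at most $1/R$. Each run except the last either has $R$ indices, or has error above $1/R$ once the following step is included. So there are at most $s/R+RV+1$ runs.

In a run starting at $j$, each $\theta_i$ is within $1/R$ of $\theta_j+(i-j)/R$. At most seven of the latter points lie within $3/R$ of zero. ∎

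Call a cell *short* if its length is at most $L-b$. Station $i$ is *good* if, on axis 1, no cut is within $2B$ of $z_i$ and no short cell has an endpoint in $[z_i-5L,z_i+2L]$. Window $Y_w$ is *good* if no cut on axis 2 is within $2B$ of $y_w$. All other stations and windows are *bad*. Let $q_i$ be the first cut after $z_i$.

**Claim 4.** *There are $O(n/M)$ bad stations and $O(\omega/M)$ bad windows. Furthermore:*

*(a) If $i$ is good, then $q_i$ is the only cut in its segment. If $i$ is a site, the cell ending at $q_i$ contains its marked candidates. If $i$ is the reader of $w$, then $h_w(q_i)=a\,g_w(\psi_i(q_i))$.*

*(b) If $i-1$ and $i$ are good, exactly four cells lie between $q_{i-1}$ and $q_i$.*

*(c) A good window contains at least $N+1$ cells.*

*Proof.* By Claim 2, there are $O(n/M)$ short cells. Each affects $O(1)$ stations.

Let $x_i$ be a cut nearest to $z_i$, and put $\theta_i=(z_i-x_i)/L$. Modulo 1, the number $\theta_i-\theta_{i-1}-1/M$ is the sum of $(L-|I|)/L$ over the cells between $x_{i-1}$ and $x_i$. So Claim 3 applies with $R=M$ and $V=O(nM^4/L)=O(n/M^3)$. It gives $O(n/M)$ stations with a cut within $2B$. The same argument on axis 2 gives $O(\omega/M+n/M^2+1)=O(\omega/M)$ bad windows.

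Every cell has length at most $L+b$. Hence a good station satisfies
$$z_i+2B<q_i<z_i+L+b-2B,$$
and its next cut exceeds $q_i+L-b>z_i+L$. Since $2B-2b\ge a$, part (a) follows.

For (b), the third cut after $q_{i-1}$ is less than $z_{i-1}+4L+3b<z_i$. The fourth exceeds $z_{i-1}+2B+4(L-b)>z_i$.

For (c), the first $N+2$ cuts after $y_w$ are less than $y_w+(N+2)(L+b)-2B$. They lie in $Y_w$ because $B>(N+2)b$. ∎

Define the *price* $p_w$ as the largest number in $[0,a]$ such that every cell contained in $Y_w$ has length at most $L-t-p_w$. Put $p(i)=p_w$ if $i$ is a site of $w$, and $p(i)=0$ if $i$ is a reader.

We measure two kinds of error:
$$d_i=\Big\|\frac{q_i-q_{i-1}-4t-p(i)}{\rho}\Big\|,\qquad d'_i=\Big|\frac{p_w}{a}-g_w(\psi_i(q_i))\Big|.$$
The second formula applies when $i$ is the reader of $w$. Put $d'_i=0$ for sites, and $d_1=0$.

**Claim 5.** *Over the stations of any one track, $\sum_i(d_i+d'_i)=O(G/N)$.*

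*Proof.* Let $I=(l,r]$ be a cell on axis 1 that is not short. After trimming, $I$ and the longest cell of axis 2 do not form a nomination of type 0. Therefore
$$|I|\le L+t+2+c(I).\tag{4}$$
Every wire $w$ also satisfies
$$|I|\le L+t+3+p_w+c(I)-c_w(I)-h_w(r).\tag{5}$$
To see this, suppose first that $p_w<a$. Then $Y_w$ contains a cell of length $L-t-p_w>L-b$. Trim this cell and $I$, and use the definition of type $w$ together with $h_w(r-1)\ge h_w(r)-1$. If $p_w=a$, then (5) follows from (4). Indeed, $I$ meets at most one segment and is longer than $D_w$, so $c_w(I)+h_w(r)\le a$.

Give each cell on axis 1 an *allowance* $\alpha(I)$:

| Cell | Allowance |
|---|---|
| Ends at $q_i$, for a good site $i$ of $w$ | $p_w$ |
| Ends at $q_i$, for a good reader $i$ of $w$ | $\min\{0,\ p_w-h_w(q_i)\}$ |
| Starts at $q_i$, for a good reader $i$ of $w$ | $\min\{p_w,\ h_w(q_i)\}$ |
| Is not short, and its closure meets the segment of a bad station | $a$ |
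| Any other cell | $0$ |

Define the *slack* $s(I)=L+t+3+\alpha(I)-|I|$. It is nonnegative for short cells because $|t|\le b$. It is nonnegative for all other cells by (4), (5) and Claim 4(a).

The two allowances at a good reader sum to $p_w-|p_w-h_w(q_i)|$. Let $E$ be the sum of $|p_w-h_w(q_i)|$ over the good readers. Each bad station contributes at most $3a$ in allowances, for a total of $O(n)$. Summing the lengths on axis 1 gives
$$nL\le n_1(L+t)+(N+1)\sum_wp_w-E-\sum_Is(I)+O(n).$$
On axis 2, the bad windows account for at most $(N+1)a\cdot O(\omega/M)=O(n)$. So Claim 4(c) gives
$$nL\le n_2(L-t)-(N+1)\sum_wp_w+O(n).$$
Adding these inequalities cancels the prices. By (3),
$$E+\sum_Is(I)=O(n).\tag{6}$$

Stations that are bad or follow a bad station contribute $O(n/M)$ to the sum in the claim. By Claim 4(a), the remaining terms $d'_i$ total at most $E/a=O(n/M)$.

For each remaining $d_i$, add the lengths of the four cells in Claim 4(b), and recall that $\rho$ divides $L$. This bounds $\rho d_i$ by 12, plus the slack of those cells, plus $a$ for each reader among $i-1$ and $i$. A track has $6G$ readers, so by (6) these terms total $O(n/\rho+G/N)$. Finally, $n/M=O(QGN/M)=O(G/N)$. ∎

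**Claim 6.** *From $W$ one can compute values $\varphi_v$ for which all but $O(G/T)$ nodes are correct.*

*Proof.* Choose a track $j$ with $\|4t/\rho-j/Q\|\le1/Q$, and work only in that track. Abbreviate $\psi_i(q_i)$ to $\psi_i$.

Up to an error of $d_i+1/Q$, the step $\psi_i-\psi_{i-1}$ equals $p(i)/\rho$ within a block, and equals $1/T$ when $i$ starts a new block. Let $\delta_v$ be the sum of $d_i+d'_i+1/Q$ over block $v$. The track has $O(GN)$ stations, so Claim 5 gives
$$\sum_v\delta_v=O(G/N).$$

Let $\theta_v$ be the phase of the first station of block $v$. Let $\varphi_v$ be the phase of its last plus site. The reset readers in this block have phases within $\delta_v$ of $\theta_v$. Its other readers have phases within $\delta_v$ of $\varphi_v$.

The $N$ sites of a wire $w$ together contribute $Np_w/\rho=p_w/a$ to the phase. Suppose the reader of $w$ is in block $u$. Then $p_w/a$ is within $(T+1)\delta_u$ of $g_w(\theta_u)$ for a reset wire, and of $g_w(\varphi_u)$ for an arc wire.

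Let $v$ have arcs $e,e'$ from $u,u'$. Summing the steps through its plus sites gives, in $\mathbb T$,
$$\varphi_v=\theta_v+g_0(\theta_v)+g_e(\varphi_u)+g_{e'}(\varphi_{u'})+\eta_v.\tag{7}$$
The two functions of each channel sum to 1. Continuing through the minus sites therefore gives, for $v<G$,
$$\theta_{v+1}=\theta_v+1/T+\eta'_v.\tag{8}$$
Here $\|\eta_v\|=O\big(T(\delta_v+\delta_u+\delta_{u'})\big)$. The same bound, plus $\delta_{v+1}$, holds for $\|\eta'_v\|$. At most four arcs leave any node, so all these errors total $O(GT/N)=O(G/T^2)$.

Apply Claim 3 to (8) with $R=T$. It shows that only $O(G/T)$ nodes have $\|\theta_v\|<1/T$. Also, only $O(G/T^2)$ nodes have $\|\eta_v\|>1/20$. By (1) and (7), every other node is correct. ∎

Every violated gate has an incorrect output, so Claims 1 and 6 prove Theorem 3. ∎

We now derive the two hardness results. In both, membership in PPAD follows from Theorem 1(a).

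**Theorem 4.** *For every fixed $\gamma>0$, finding a representative set of size at most $2\kappa+\kappa^{1-\gamma}$ in a $\kappa$-agreeable two-axis election is PPAD-complete.*

*Proof.* Given a circuit with $G_0$ nodes, put $T=C_0G_0+1$. Apply Theorem 3 to $R=L^{3+\lceil1/\gamma\rceil}$ disjoint copies of the circuit. This has polynomial size. Since $\kappa\ge R$, we have $\kappa^{1-\gamma}\le\kappa/L$. A solution thus gives an assignment violating at most $C_0RG_0/T<R$ gates, so some copy is fully satisfied. ∎

**Theorem 5.** *Assume the PCP-for-PPAD conjecture. There are constants $\varepsilon>0$ and $\Delta$ for which the following problem is PPAD-complete. Given a $\kappa$-agreeable two-axis election, find at most $(2+\varepsilon)\kappa$ candidates who represent at least a $1-\varepsilon$ fraction of the populations. This holds even if every nomination has at most $\Delta$ candidates and every candidate lies in at most $\Delta$ nominations.*

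*Proof.* Take $\delta\le1$ from the conjecture and fix an integer $T\ge2C_0/\delta$. Then $L$ is a constant. Apply Theorem 3 to $L^3$ copies of the given circuit, and call the result the *full* election.

A circuit with $G$ nodes has at least $G/2$ gates. So any representative set of size at most $2\kappa+n/L$ for the full election lets us satisfy a $1-\delta$ fraction of the gates in some copy.

**Construction.** Divide each axis into $n$ *zones* of $L$ consecutive candidates. Assign each interval to the zone of its first candidate. Put $\beta=1/(8L^2)$, and note that $\beta n\ge1$.

Build a bipartite graph of constant degree between the zones of the two axes, such that any two sets of at least $\beta n$ zones on opposite sides are joined by an edge. Explicit expanders and the mixing lemma provide such a graph (Hoory et al. 2006). Delete every type-0 population whose two zones are not adjacent. The election stays $\kappa$-agreeable.

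Nominations have size at most $4L$, and each interval now occurs in boundedly many type-0 populations. A population of type $w$ that is not of type 0 has $c_w(I)+h_w(r)>0$. So its interval $I$ meets one of the $N+1$ segments of $w$, while $J\subseteq Y_w$. Each interval therefore occurs in boundedly many of these populations too. Since each candidate lies in at most $4L^2$ intervals of length at most $2L$, a suitable constant $\Delta$ exists. In particular, there are at most $2nL\Delta$ populations.

**Correctness.** Choose $\varepsilon>0$ with $\varepsilon(1+2L\Delta)\le1/(2L)$. Given a solution, add one nominee of each unrepresented population. The resulting set $W$ represents all retained populations and has size at most $2\kappa+n/(2L)$.

Consider the intervals of length at most $2L$ that avoid $W$. Score each zone on axis 1 by the largest $|I|-c(I)$ among those assigned to it. Score each zone on axis 2 by the largest such $|J|$. A zone with no such interval scores $-\infty$.

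Take the $\lceil\beta n\rceil$ highest-scoring zones on each axis. Some edge joins two of them. Their scores sum to at most $2L$, since otherwise a retained population would be unrepresented. Hence any two zones outside these top sets, one on each axis, also have scores summing to at most $2L$.

It follows that every deleted population missed by $W$ has an interval starting in a top zone. Add all candidates of the top zones, at a cost of $2L\lceil\beta n\rceil\le n/(2L)$ seats. This gives a representative set of size at most $2\kappa+n/L$ for the full election, as required. ∎

## 5 Conclusion

In agreeable two-axis elections a DiRe committee always exists, and finding one is PPAD-complete. Under PCP-for-PPAD, the hardness persists when the quotas are dropped, the committee grows by a small constant factor, and a small constant fraction of the populations is ignored.

Under the same hypothesis, Theorem 5 limits constructive versions of Tardos's theorem. It is PPAD-hard to find a vertex cover and a matching of separated 2-intervals whose sizes have ratio at most $2+\varepsilon$, even when degrees and edge sizes are bounded. So no local search with polynomial-time steps can guarantee this ratio unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

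Two questions remain. Our $\varepsilon$ is very small, and we do not know where between $2\kappa$ and $4\kappa$ seats the problem becomes tractable. Our reduction also uses nominations of unequal sizes, so it leaves open the case in which all intervals on an axis have the same length.
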